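# Worst-case complexity of a second-order Mehrotra-type predictor–corrector algorithm with Schatten-norm neighbourhoods for semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the complexity bounds of the second-order algorithm of Yang, Liu and Zhang for semi-definite programming (SDP) can be improved. Under their explicit step size rule, we reduce the bound $\mathcal O(n\log\varepsilon^{-1})$ for the Helmberg–Kojima–Monteiro (HKM) direction to $\mathcal O(n^{3/4}+n^{5/8}\log\varepsilon^{-1})$. We construct problems, with off-centre starting points, on which halving the gap takes $\Omega(n^{3/4})$ iterations. Under the same rule, the exponent $1/2$ for the Nesterov–Todd (NT) direction is sharp, so HKM is polynomially slower than NT in the worst case. We then consider exact line search, with the Schatten 1-norm in the neighbourhood replaced by the Schatten $p$-(quasi-)norm. The NT bound $\mathcal O(\sqrt n\log\varepsilon^{-1})$ holds if and only if $1\le p\le2$, and in this range it is attained.

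**Keywords:** semi-definite programming; Mehrotra-type predictor–corrector algorithm; Schatten norm; wide neighbourhood; lower bound

*AMS Subject Classifications:* 90C22; 90C51

## 1. Introduction

Semi-definite programming (SDP) minimizes a linear function over an affine section of the positive semi-definite cone. It contains linear programming (LP) and is widely used in control and combinatorial optimization. Primal–dual interior-point methods (IPMs) are the standard tool for solving it accurately.

Most implementations descend from the algorithm of Mehrotra [7], whose second-order variants were analysed by Zhang and Zhang [15]. In SDP one must also choose a scaling, usually the Nesterov–Todd (NT) scaling [11] or a Helmberg–Kojima–Monteiro (HKM) scaling [8]. In the wide-neighbourhood analysis of Monteiro and Zhang [9], this choice enters through a factor $\kappa$, which is $1$ for NT and $\mathcal O(\sqrt n)$ for HKM. Ai and Zhang [1] found a wide neighbourhood that permits $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations. Li and Terlaky [5] carried it over to SDP, and Liu and Liu [6] added a second-order corrector. See Yamashita and Yang [13] for a recent second-order method. Yang, Liu and Zhang [14] replaced the Frobenius norm in the neighbourhood by the Schatten 1-norm and proved the bound $\mathcal O(\kappa\sqrt n\log\varepsilon^{-1})$.

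Less is known about lower bounds. Todd and Ye [12] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations. Deza *et al.* [4] and Mut and Terlaky [10] came close to $\sqrt n$ for methods that follow the central path closely. The examples of Allamigeon *et al.* [2] need exponentially many iterations, but $\log\varepsilon^{-1}$ is also exponential there. These examples are all LPs, and they do not distinguish between scalings. This leads us to ask whether the factor $\kappa$ in [14] is real, and whether the passage from the 2-norm to the 1-norm can be continued.

In this paper, we address both questions. Two step size rules occur in [14]: an exact line search, and an explicit rule for which the analysis there is carried out. We prove the following.

1. Under either rule, $\mathcal O(\sqrt{\kappa n}\log\varepsilon^{-1})$ iterations suffice. Under the explicit rule, the HKM bound is $\mathcal O(n^{3/4}+n^{5/8}\log\varepsilon^{-1})$.
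2. Under the explicit rule, halving the gap can take $\Omega(\sqrt n)$ iterations with NT. For $2\le\kappa\le\sqrt n$ it can take $\Omega(\sqrt{\kappa n})$ iterations with HKM, from a starting point that is in general off-centre. Thus the best exponents of $n$ are $1/2$ and $3/4$.
3. Under line search in the Schatten $p$ neighbourhood, the NT bound holds exactly for $1\le p\le2$. For each large $n$, one LP attains it for all $\varepsilon$. For $p<1$, halving the gap can take $\Omega(n^{(3-p)/4}/\log^5n)$ iterations.

We know of no published result separating the worst-case exponents of HKM and NT within one algorithm. Our separation is claimed only for the explicit rule. We borrow from [4] the device of steering the iterates by repeating a constraint many times.

Section 2 collects matrix inequalities and Section 3 recalls the algorithm. Section 4 proves the upper bounds. Section 5 constructs a family of hard problems, and Sections 6 and 7 prove the lower bounds. Section 8 concludes.

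### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $S^n$ | the real symmetric $n\times n$ matrices, with $U\bullet V=\mathrm{Tr}(UV)$ |
| $H(M)$ | $(M+M^{\mathrm T})/2$ |
| $M^+,\ M^-$ | the positive and negative parts, so that $M=M^++M^-$ |
| $\Vert M\Vert_p$ | the $\ell_p$ (quasi-)norm of the singular values |
| $\bar x_{ij}$ | $(x_i+x_j)/2$, for a vector $x$ |
| $a\asymp b$ | $a=\mathcal O(b)$ and $b=\mathcal O(a)$ |

Throughout, $0<\tau\le1/4$, $0<\beta\le1/2$ and $p>0$ are fixed, and $0<\varepsilon\le1/2$. Constants may depend on $\tau,\beta,p$, except in Sections 5 and 6, where they are absolute.

## 2. Some properties of the Schatten norms

**Lemma 2.1** *Let $p\ge1$.*

(i) *The function $M\mapsto\|M^+\|_p$ is sublinear and monotone on $S^n$.*

(ii) *If $M$ has real eigenvalues, then they are majorized by the eigenvalues of $H(M)$.*

(iii) *$\|H(UV)\|_1\le\|U\|_F\|V\|_F$ for $U,V\in S^n$.*

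*Proof* Part (i) follows from $\|M^+\|_p=\max\{Z\bullet M:Z\succeq0,\ \|Z\|_{p'}\le1\}$, where $1/p+1/p'=1$. Part (ii) is Ky Fan's theorem [3, Section III.5]. Part (iii) is [14, Lemma 2.2]. ∎

The next inequality lets us bound the corrector independently of the scaling.

**Lemma 2.2** *Let $x,s$ be positive vectors with $x_is_i\ge\lambda>0$ for all $i$, and let $U,V\in S^n$. Then*
$$\sum_{i,j}\frac{H(UV)_{ij}^2}{\bar x_{ij}\bar s_{ij}}\le\frac{16}{\lambda}\Big(\sum_{i,j}\frac{\bar s_{ij}}{\bar x_{ij}}U_{ij}^2\Big)\Big(\sum_{i,j}\frac{\bar x_{ij}}{\bar s_{ij}}V_{ij}^2\Big).$$

*Proof* The weights are symmetric, so it suffices to treat $UV$ in place of $H(UV)$. Put $U'_{ij}=(\bar s_{ij}/\bar x_{ij})^{1/2}|U_{ij}|$ and $V'_{ij}=(\bar x_{ij}/\bar s_{ij})^{1/2}|V_{ij}|$. Then $|(UV)_{ij}|/(\bar x_{ij}\bar s_{ij})^{1/2}\le\sum_lc_{ilj}U'_{il}V'_{lj}$, where
$$c_{ilj}^2=\frac{\bar x_{il}}{\bar x_{ij}\bar x_{lj}}\cdot\frac{\bar s_{lj}}{\bar s_{ij}\bar s_{il}}\le\Big(\frac1{\bar x_{ij}}+\frac1{\bar x_{lj}}\Big)\Big(\frac1{\bar s_{ij}}+\frac1{\bar s_{il}}\Big).$$
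In each of the four products the two index pairs share an index, so each product is at most $4/\lambda$. Now use $\|U'V'\|_F\le\|U'\|_F\|V'\|_F$. ∎

## 3. SDP problem and algorithm

### 3.1 SDP problem and $p$-norm neighbourhood

We consider the pair
$$\min\{C\bullet X:A_i\bullet X=b_i,\ X\succeq0\},\qquad\max\Big\{b^{\mathrm T}y:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$
The $A_i$ are linearly independent, and we omit $y$. The set $\mathcal F^0$ of strictly feasible pairs $(X,S)$ is assumed nonempty. Primal directions lie in $\mathcal L=\{U:A_i\bullet U=0\ \forall i\}$, and dual directions lie in $\mathcal L^\perp$. With $\mu=X\bullet S/n$, let
$$\mathcal N_p=\{(X,S)\in\mathcal F^0:\|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_p\le\beta\tau\mu\}.$$
The cases $p=2$ and $p=1$ are those of [5] and [14]. Every $\mathcal N_p$ contains the wide neighbourhood $\lambda_{\min}(XS)\ge\tau\mu$, and $\lambda_{\min}(XS)\ge\tau\mu/2$ holds on $\mathcal N_p$.

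### 3.2 Algorithm

A scaling is a matrix $P\succ0$ for which $\tilde X=PXP$ and $\tilde S=P^{-1}SP^{-1}$ commute. Directions are scaled likewise. NT gives $\tilde X=\tilde S$, and the HKM scalings are $X^{-1/2}$ and $S^{1/2}$. With $R=\tau\mu I-\tilde X\tilde S$, the predictor and corrector are the directions in $\mathcal L\times\mathcal L^\perp$ satisfying
$$\begin{aligned}H(\tilde X\Delta\tilde S^a+\Delta\tilde X^a\tilde S)&=R^-+\sqrt nR^+,\\ H(\tilde X\Delta\tilde S^c+\Delta\tilde X^c\tilde S)&=-H(\Delta\tilde X^a\Delta\tilde S^a).\end{aligned}\tag{1}$$
They are unique. Put $X(\alpha)=X+\alpha\Delta X^a+\alpha^2\Delta X^c$, and similarly for $S$. Then
$$H(\tilde X(\alpha)\tilde S(\alpha))=\Gamma(\alpha)+\alpha^3D_a+\alpha^4D_c,\tag{2}$$
where
$$\Gamma(\alpha)=(1-\alpha)\tilde X\tilde S+\alpha\tau\mu I+\alpha(\sqrt n-1)R^+,$$
$$D_a=H(\Delta\tilde X^a\Delta\tilde S^c+\Delta\tilde X^c\Delta\tilde S^a),\qquad D_c=H(\Delta\tilde X^c\Delta\tilde S^c).$$
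The symmetrization in $D_a,D_c$ is implicit in [14], where negative parts are defined only on $S^n$. Both matrices have trace zero, so
$$\mu(\alpha)=(1-\alpha+\alpha\tau)\mu+\alpha\frac{\sqrt n-1}{n}\mathrm{Tr}R^+.\tag{3}$$
For $p\le2$ we have $\mathrm{Tr}R^+\le\sqrt n\beta\tau\mu$, and hence
$$(1-\alpha+\alpha\tau)\mu\le\mu(\alpha)\le(1-\tfrac58\alpha)\mu.\tag{4}$$

The two step size rules are as follows.

* **Rule L** (line search; conditions A.1 and A.2 of [14]). Take the largest $\alpha\le1$ such that, on $[0,\alpha]$, the arc stays in $\mathcal N_p$ and the gap does not increase.
* **Rule E** (explicit; Equations (20) and (21) of [14]). Here $p=1$. Take the largest $\alpha\le1$ with
$$\alpha^3\|D_a^-\|_1+\alpha^4\|D_c^-\|_1\le\min\{1,\alpha\sqrt n\}\,\beta\tau\mu(\alpha).\tag{5}$$

**Algorithm 1** ([14] for $p=1$). Start from $(X^0,S^0)\in\mathcal N_p$.

Step 1. Stop if $\mu\le\varepsilon\mu^0$.

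Step 2. Select a scaling and solve (1).

Step 3. Find $\alpha$ by the chosen rule, move to $(X(\alpha),S(\alpha))$ and return to Step 1.

Exchanging the primal and dual problems, and $P$ with $P^{-1}$, preserves the algorithm and exchanges the two HKM scalings.

## 4. Complexity analysis

In a common orthonormal eigenbasis, write $\tilde X=\mathrm{Diag}(x)$ and $\tilde S=\mathrm{Diag}(s)$. The operator $G$ of [14] multiplies entry $(i,j)$ by $\bar x_{ij}/\bar s_{ij}$. Its condition number is $1$ for NT and $\lambda_{\max}(XS)/\lambda_{\min}(XS)$ for HKM.

The first lemma extends [14, Lemmas 5.5 and 5.6] by the same argument.

**Lemma 4.1** *Let $1\le p\le2$ and $(X,S)\in\mathcal N_p$. Then every $\alpha\in[0,1]$ satisfying (5) is admissible for Rule L.*

*Proof* Inequality (5) also holds for all smaller steps. Since $\Gamma(\alpha)\succeq0$ and $\mu(\alpha)\le\mu$,
$$\tau\mu(\alpha)I-\Gamma(\alpha)\preceq\frac{\mu(\alpha)}\mu\big[(1-\alpha)R^-+(1-\alpha\sqrt n)R^+\big].$$
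By (2), (5) and Lemma 2.1(i), we obtain $\|[\tau\mu(\alpha)I-H(\tilde X(\alpha)\tilde S(\alpha))]^+\|_p\le\beta\tau\mu(\alpha)$. By Lemma 2.1(ii), the arc lies in $\mathcal N_p$ as long as it is positive definite. Its eigenvalues then satisfy $\lambda_{\min}(X(\alpha)S(\alpha))\ge\tau\mu(\alpha)/2$, so it cannot become singular. ∎

**Lemma 4.2** *Let $1\le p\le2$, $(X,S)\in\mathcal N_p$ and $\sqrt{\mathrm{cond}(G)}\le\kappa$. Then $\alpha=\frac14\beta^{1/2}\tau^{3/4}(\kappa n)^{-1/2}$ satisfies (5).*

*Proof* For either direction, put $|\Delta|^2=\|G^{-1/2}\Delta\tilde X\|_F^2+\|G^{1/2}\Delta\tilde S\|_F^2$. If $Q$ is its right-hand side in (1), orthogonality gives $|\Delta|^2=\sum Q_{ij}^2/(\bar x_{ij}\bar s_{ij})$. Hence, using Lemma 2.2 for the corrector,
$$|\Delta^a|^2\le n\mu+\frac{n(\beta\tau\mu)^2}{\tau\mu/2}\le2n\mu,\qquad|\Delta^c|^2\le\frac{32}{\tau\mu}\cdot\frac{|\Delta^a|^4}4\le\frac{32n^2\mu}\tau.$$
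Lemma 2.1(iii) gives $\|D_a\|_1\le\kappa|\Delta^a||\Delta^c|$ and $\|D_c\|_1\le\kappa|\Delta^c|^2/2$. The negative parts have half these norms. With $t=\alpha\sqrt n\le1/4$, the left side of (5) is therefore at most
$$t\mu\Big(\frac{4\kappa t^2}{\sqrt\tau}+\frac{8\kappa t^3}\tau\Big)\le\frac38t\beta\tau\mu\le t\beta\tau\mu(\alpha).\qquad∎$$

Together with (4), these lemmas improve [14, Theorem 5.13] as follows.

**Theorem 4.3** *Use Rule E, or Rule L with $1\le p\le2$. If $\sqrt{\mathrm{cond}(G)}\le\kappa$ in every iteration, then Algorithm 1 stops after $\mathcal O(\sqrt{\kappa n}\log\varepsilon^{-1})$ iterations.*

**Theorem 4.4** *With Rule E and an HKM scaling, Algorithm 1 stops after $\mathcal O(n^{3/4}+n^{5/8}\log\varepsilon^{-1})$ iterations.*

*Proof* Let $\lambda$ and $\lambda'$ be the values of $\lambda_{\max}(XS)$ before and after a step. As $D_a,D_c$ have trace zero, (5) also bounds their positive parts. By (2) and Lemma 2.1(ii),
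$$\lambda'\le(1-\alpha)\lambda+\alpha\tau\mu(1+2\beta\sqrt n)\le(1-\alpha)\lambda+2\sqrt n\,\alpha\tau\mu.$$
By (4), $\lambda'-2\sqrt n\mu(\alpha)\le(1-\alpha)(\lambda-2\sqrt n\mu)$. Thus $(\lambda/\mu-2\sqrt n)^+$ is multiplied by at most $(1-\alpha)/(1-\alpha+\alpha\tau)\le e^{-\alpha\tau}$.

If $T$ is the sum of the earlier step sizes, it follows that $\lambda/\mu\le2\sqrt n+ne^{-\tau T}$. By Lemma 4.2, there are $\mathcal O(n^{5/8}+n^{3/4}e^{-\tau i/4})$ iterations with $T\in[i,i+1)$. Summing over $0\le i\le\frac85\log\varepsilon^{-1}$ gives the result. ∎

## 5. A family of hard problems

### 5.1 Diagonal equations

From now on $X$ is diagonal, and $x,s$ are the diagonals of $X,S$. We call $w_i=x_is_i$ the *products*, and put
$$r_i=(\tau\mu-w_i)^-+\sqrt n(\tau\mu-w_i)^+,\qquad W=X^{1/2}SX^{1/2}.$$
We use two situations:

(a) $S$ is diagonal, $\mathcal L$ is closed under taking diagonal parts, and the scaling is arbitrary;

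(b) $\mathcal L$ consists of diagonal matrices, $W\succeq\tau\mu I$, and $P=X^{-1/2}$.

**Lemma 5.1** *In both situations, the diagonals of the directions satisfy*
$$s_i\Delta x_i^a+x_i\Delta s_i^a=r_i,\qquad s_i\Delta x_i^c+x_i\Delta s_i^c=-\Delta x_i^a\Delta s_i^a.\tag{6}$$
*With $u_i=\Delta x_i^a/x_i$ and $v_i=\Delta x_i^c/x_i$, we have*
$$\begin{gathered}w_i(\alpha)=w_i+\alpha r_i+\alpha^3d_i+\alpha^4e_i,\\ d_i=w_i(u_i^3-2u_iv_i)+r_i(v_i-u_i^2),\qquad e_i=w_iv_i(u_i^2-v_i)-r_iu_iv_i.\end{gathered}\tag{7}$$
*If $P$ is diagonal, then $(D_a)_{ii}=d_i$. In (a), the directions are diagonal. In (b), for $i\ne j$, $\bar u=\bar u_{ij}$ and $\bar v=\bar v_{ij}$,*
$$\begin{aligned}\tilde S(\alpha)_{ij}&=W_{ij}\big[(1-\alpha)(1-\alpha\bar u)+\alpha^2(\bar u^2-\bar v)\big],\\ (D_a)_{ij}&=W_{ij}(\bar u^3-2\bar u\bar v+\bar u^2-\bar v).\end{aligned}\tag{8}$$

*Proof* In (a), $R^-+\sqrt nR^+=P\,\mathrm{Diag}(r)P^{-1}$. Conjugating the LP system (6) by $P$ and symmetrizing shows that its solution solves (1).

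In (b), $\tilde X=I$, $\tilde S=W$ and $R^+=0$. The diagonal of (1) is (6). Its other entries give $\Delta\tilde S^a_{ij}=-W_{ij}(1+\bar u)$ and $\Delta\tilde S^c_{ij}=W_{ij}(\bar u+\bar u^2-\bar v)$. Substitution yields (7) and (8). ∎

### 5.2 Construction

Choose a small $\delta>0$, and put
$$\omega=\delta\sqrt n,\qquad K=\lceil2\sqrt n\rceil,\qquad c_j=j\delta\quad(1\le j\le K).$$
We minimize $\sum_jc_j\eta_j$ subject to $X(\eta)\succeq0$. The matrix $X(\eta)$ is diagonal of order $n$ and has three kinds of entries.

* *Switches:* the entries $x_{j\pm}=1\pm\eta_j$.
* *Loads:* $m_g$ copies of $z_g=1+\sum_ja_{gj}\eta_j$. Load $0$, the *driver*, has $m_0=\lfloor n/2\rfloor$ and $a_{0j}=\omega/m_0$. There are up to four further loads, used only in Section 7, with $m_g=N\le\omega$ and $|a_{gj}|\le\delta/\sqrt N$.
* *Idle entries:* all the others, which equal $1$.

The off-diagonal entries of $S$ are free of linear constraints. All copies of load $g$ will have the same slack $\sigma_g$, a property preserved by (6). The dual equations are then
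$$s_{j-}-s_{j+}=\rho_j-c_j,\qquad\rho_j=\sum_gm_ga_{gj}\sigma_g.\tag{9}$$
We call the driver's term $\rho=\omega\sigma_0$ the *price*. As the gap falls, the price sweeps through the costs $c_j$ and flips the switches in turn.

Any positive vector of products occurs at a strictly feasible diagonal point. Indeed, minimize $\sum c_j\eta_j-\sum w_i\log x_i$ and set $s_i=w_i/x_i$.

Let $1/\omega\le\delta\le\vartheta\le\vartheta_0$, where $\vartheta_0$ is a small absolute constant. A point of $\mathcal N_1$ in situation (a) or (b) is called *regular* if:

R.1 $\mu\in[1/3,1]$, and all switch and driver products are within $\vartheta$ of $\mu$.

R.2 $|\rho_j-\rho|\le\vartheta$ for all $j$, and each further load has $z_g\ge1/2$, $w_g\le1$ and $|r_g|\le1$.

Without further loads, R.2 is automatic. Since $z_0=1+\mathcal O(\delta)$, a regular point has $\omega/4\le\rho\le3\omega/2$. Define
$$\phi_j=\frac1{1+|\rho-c_j|},\qquad\gamma=(1-\tau)\mu,\qquad Y(D)=\frac D{\mu+\sqrt{\mu^2+D^2}}.$$
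Then $\phi_j\ge1/(3\omega)$ and $\sum\phi_j^2=\mathcal O(1/\delta)$. The odd function $Y$ inverts $\eta\mapsto\mu/(1-\eta)-\mu/(1+\eta)$. Its derivatives satisfy $Y^{(i)}(D)=\mathcal O((1+|D|)^{-i-1})$ for $i=1,2,3$.

### 5.3 Technical results

**Lemma 5.2** *At a regular point, $\Delta\rho^a=-\gamma\omega+\mathcal O(\vartheta\omega)$, $\Delta\rho^c=\mathcal O(\vartheta\omega^2)$, and*
$$\begin{aligned}\eta_j&=Y(\rho-c_j)+\mathcal O(\vartheta\phi_j),\\ \Delta\eta_j^a&=-\gamma\omega Y'(\rho-c_j)+\mathcal O(\vartheta\omega\phi_j^2+\phi_j),\\ \Delta\eta_j^c&=\tfrac12\gamma^2\omega^2Y''(\rho-c_j)+\mathcal O(\vartheta\omega^2\phi_j^2).\end{aligned}$$
*The entries of switch $j$ have $u=\mathcal O(\omega\phi_j)$ and $v=\mathcal O(\omega^2\phi_j)$. The driver has $u=\mathcal O(1)$ and $v=\mathcal O(\omega)$.*

*Proof* By (9), $\min\{x_{j+},x_{j-}\}\asymp\phi_j$. Moreover, $\eta_j=Y(D_j)$ for some $D_j=\rho-c_j+\mathcal O(\vartheta/\phi_j)$. This gives the estimate of $\eta_j$, and also
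$$h_j:=\Big(\frac{s_{j+}}{x_{j+}}+\frac{s_{j-}}{x_{j-}}\Big)^{-1}=Y'(D_j)(1+\mathcal O(\vartheta))\asymp\phi_j^2.$$

Let $\hat r$ be either right-hand side in (6). Eliminating the switch slacks by (9) gives
$$\Delta\eta_j=h_j(\Delta\rho_j+\psi_j),\qquad\psi_j=\frac{\hat r_{j+}}{x_{j+}}-\frac{\hat r_{j-}}{x_{j-}}.\tag{10}$$
Put $B=\max_j(|\Delta\rho_j|+|\psi_j|)$. Then $\sum|\Delta\eta_j|=\mathcal O(B/\delta)$. Hence $\Delta z_0=\mathcal O(B/\sqrt n)$, and $\Delta z_g=\mathcal O(B/\sqrt N)$ for $g\ne0$. Since $\Delta\sigma_g=(\hat r_g-\sigma_g\Delta z_g)/z_g$, both $\Delta\rho$ and every $\Delta\rho_j$ are of the form
$$\omega\hat r_0/z_0+\mathcal O\big(\delta\sqrt N\max_{g\ne0}|\hat r_g|\big)+\mathcal O(\delta B).\tag{11}$$

For the predictor, $\psi_j=\mathcal O(1/\phi_j)=\mathcal O(\omega)$. As $\delta$ is small, (11) gives $B=\mathcal O(\omega)$, and (11) then equals $-\gamma\omega+\mathcal O(\vartheta\omega)$. With (10), this proves the predictor estimates.

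For the corrector, $\hat r_i=w_iu_i^2-r_iu_i$. Thus $\hat r_0=\mathcal O(1)$, $\hat r_g=\mathcal O(\omega^2/N)$ for $g\ne0$, and
$$\psi_j=\mu\gamma^2\omega^2h_j^2(x_{j+}^{-3}-x_{j-}^{-3})+\mathcal O(\vartheta\omega^2).$$
Now (11) gives $B=\mathcal O(\omega^2)$, and (11) is $\mathcal O(\delta\omega^2)$. The corrector estimates follow from (10) and the identity $Y''(D_j)=2\mu Y'(D_j)^3(x_{j+}^{-3}-x_{j-}^{-3})$. ∎

Below, $t=\alpha\omega$ denotes the normalized step size.

**Lemma 5.3** *Let all switch and driver products start at $1$, and let $|\mu^0-1|\le1/\omega$. Suppose that iterates $0,\dots,k-1$ are regular and that their steps satisfy $t\le\bar t\le1$. Then:*

(i) *Each step lowers $\rho$ by an amount in $[t/5,2t]$.*

(ii) *Summed over these steps, $\sum t\phi_j\phi_l=\mathcal O((1+\delta|j-l|)^{-7/8})$.*

(iii) *At iterate $k$, all switch and driver products are within $\mathcal O(\bar t^2+1/\omega)$ of $\mu$.*

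*Proof* Part (i) follows from Lemma 5.2, because $\gamma\in[1/4,1]$. By (i), the sum in (ii) is at most a constant times
$$\int_{\mathbb R}\frac{d\rho}{(1+|\rho-c_j|)(1+|\rho-c_l|)}=\mathcal O\Big(\frac{\log(2+\delta|j-l|)}{1+\delta|j-l|}\Big).$$

For (iii), (3) and (7) give
$$|w_i(\alpha)-\mu(\alpha)|\le|w_i-\mu|+\alpha/\sqrt n+|\alpha^3d_i+\alpha^4e_i|.$$
The last term is $\mathcal O(t^3\phi_j^2)$ for switch $j$ and $\mathcal O(\alpha/\omega)$ for the driver. Now use (ii) with $l=j$, and the bound $\sum\alpha=\mathcal O(1)$, which follows from (4). ∎

## 6. Lower bounds for the explicit rule

In this section the driver is the only load.

**Lemma 6.1** *There are absolute constants $\vartheta$ and $C_0$ with the following property. At a regular point with a diagonal scaling, Rule E gives $t^3\le C_0\delta$. Suppose also that (b) holds, and that the row of $W$ belonging to each entry $1+\eta_j$ has $M$ entries of size at least $1/50$ in idle columns. Then $t^2\le C_0/(\delta\sqrt M)$.*

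*Proof* At least $\vartheta/\delta$ switches satisfy $|\rho-c_j|\le\vartheta$. Let $i$ be the position of $1+\eta_j$ for one of them. Since $Y(0)=Y''(0)=0$ and $Y'(0)=1/(2\mu)$, Lemma 5.2 gives
$$u_i=-\tfrac12(1-\tau)\omega+\mathcal O(\vartheta\omega),\qquad v_i=\mathcal O(\vartheta\omega^2).$$
Idle entries have $u=v=0$. Fix $\vartheta$ so small that the cube of $u_i$ dominates in $d_i$ and, by (8), in $(D_a)_{il}$ for idle $l$.

The diagonal of $D_a$ now gives $\|D_a\|_1=\Omega(\omega^3/\delta)$. Under the additional hypothesis, row $i$ gives $\|D_a\|_1=\Omega(\sqrt M\omega^3)$. Finally, (5) implies $\alpha^3\|D_a\|_1\le\min\{1,t/\delta\}$. ∎

We next choose off-diagonal entries that magnify $D_a$. Let $M\le n/4$. Divide the entries $1+\eta_j$ into $\lceil K/M\rceil$ groups of at most $M$ consecutive switches, and add $M$ idle entries to each group. For large $n$ these groups can be taken disjoint. Define the starting point by
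$$W_{ii}=1,\qquad W_{il}=\tfrac14\ \text{ for distinct }i,l\text{ in one group},\qquad W_{il}=0\ \text{ otherwise}.\tag{12}$$
It is feasible, and $W\succeq\frac34I$.

**Lemma 6.2** *Start from (12), and assume the hypotheses of Lemma 5.3 in situation (b), with $\bar t$ below an absolute constant. Let $\Pi$ be the product of $1-\alpha$ over the $k$ steps. At iterate $k$, the matrix $W$ is diagonal outside the groups, and on each group*
$$W=\frac\Pi4qq^{\mathrm T}+\mathrm{Diag}\Big(w_i-\frac\Pi4q_i^2\Big)+E.\tag{13}$$
*Here $q_i=1+\mathcal O(\bar t)$. The symmetric matrix $E$ vanishes in idle columns and has spectral norm $\mathcal O(\bar t\,\delta^{-7/8}M^{1/8})$.*

*Proof* Put $\zeta_i=(\alpha u_i,\alpha^2v_i)$. This is $\mathcal O(t\phi_j)$ for an entry of switch $j$, and zero for an idle entry. By (8), a step multiplies $W_{il}$, for $i\ne l$, by $(1-\alpha)e^{\Phi(\zeta_i,\zeta_l)}$, where
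$$e^{\Phi((a,b),(a',b'))}=\sqrt{(1+a+b)(1+a'+b')}\,\Big(1-\bar a+\frac{\bar a^2-\bar b}{1-\alpha}\Big),$$
with $\bar a=(a+a')/2$ and $\bar b=(b+b')/2$. Near the origin, $\Phi$ is symmetric in its two arguments and has bounded second derivatives. It vanishes at the origin, and its linear part is $-\alpha\bar b/(1-\alpha)$. Since $\alpha\le3t\phi_j$,
$$\Phi(\zeta_i,0)=\mathcal O(t^2\phi_j^2),\qquad\Phi(\zeta_i,\zeta_l)=\Phi(\zeta_i,0)+\Phi(\zeta_l,0)+\mathcal O(|\zeta_i||\zeta_l|).$$

Let $\log q_i$ be the sum of $\Phi(\zeta_i,0)$ over the steps. By Lemma 5.3(ii), $q_i=1+\mathcal O(\bar t)$. Define $E$ by (13). It has zero diagonal and zero idle columns, and its entry between switches $j$ and $j'$ is $\mathcal O(\bar t(\delta|j-j'|)^{-7/8})$. Summing along a row bounds its norm. ∎

**Theorem 6.3** *There is $c>0$ such that the following hold for Rule E, $\varepsilon=1/2$ and all large $n$.*

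(i) *For some problem of order $n$ and a central starting point, Algorithm 1 with the NT scaling takes at least $c\sqrt n$ iterations.*

(ii) *Let $2\le\kappa\le\sqrt n$, and fix either HKM scaling. For some problem of order $n$ and some starting point in $\mathcal N_1$, Algorithm 1 has $\sqrt{\mathrm{cond}(G)}\le\kappa$ in every iteration and takes at least $c\sqrt{\kappa n}$ iterations.*

*Proof* Take $\vartheta$ from Lemma 6.1, with $\vartheta\le1/30$. Fix $\delta$ so small that, for $\bar t=(C_0\delta)^{1/3}$ and large $n$, the bound in Lemma 5.3(iii) is at most $\vartheta$.

Start from $W=I$ and use NT or HKM. Both scalings are diagonal at diagonal points. By Lemmas 5.3 and 6.1 and induction, all iterates are regular until the gap is halved. Thus $\alpha=\mathcal O(n^{-1/2})$ throughout. Halving requires $\sum\alpha\ge1/2$, which proves (i). The idle products equal $\mu$, so $\mathrm{cond}(G)\le4$ for HKM. This also proves (ii) when $\kappa$ is bounded by a constant.

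For the rest of (ii), we may take $P=X^{-1/2}$ by primal–dual symmetry. Put $M=\lfloor\kappa^2/4\rfloor$, which we may assume exceeds a large constant, and start from (12). We claim that every iterate until halving is regular, satisfies the row hypothesis of Lemma 6.1, and has
$$\tfrac12\mu I\preceq W\preceq M\mu I.\tag{14}$$

The claim holds initially. Suppose that it holds before iterate $k$. Then Lemma 6.1 allows $\bar t=\mathcal O(M^{-1/4})$, and Lemma 5.3(iii) gives R.1 at iterate $k$. Since $R^+=0$ in all earlier steps, the idle products equal $\mu$, and (3) gives $1/9\le\mu^2\le\Pi\le\mu$.

In (13) we therefore have $q_i=1+\mathcal O(M^{-1/4})$, and $E$ has norm $\mathcal O(M^{-1/8})$. Hence
$$\lambda_{\min}(W)\ge\tfrac34\mu-\vartheta-\mathcal O(M^{-1/8}),\qquad\lambda_{\max}(W)\le\tfrac12M\mu\,(1+\mathcal O(M^{-1/4})).$$
The entries between a switch and the idle indices of its group are at least $\frac1{36}-\mathcal O(M^{-1/4})$. For large $M$, the claim follows.

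By (14), $\mathrm{cond}(G)\le2M\le\kappa^2$. Every step has $\alpha=\mathcal O(M^{-1/4}n^{-1/2})=\mathcal O((\kappa n)^{-1/2})$, which proves (ii). ∎

**Corollary 6.4** *Under Rule E, the smallest $a$ for which Algorithm 1 has the bound $\mathcal O(n^a\log\varepsilon^{-1})$ is $1/2$ for NT and $3/4$ for either HKM scaling.*

## 7. Lower bounds for the line search

All examples in this section are in situation (a), so the results hold for every choice of scalings.

### 7.1 An example for every accuracy

In our first example, the weight $\sqrt n$ makes the arc overshoot and return to a rescaled copy of its starting point.

**Theorem 7.1** *For all large $n$ there are $z\in\mathbb R^n$ and a starting point in $\mathcal N_p$ for*
$$\min\{\mathrm{Tr}X:\mathrm{Diag}(z)\bullet X=0,\ X\succeq0\}$$
*such that Rule L gives $\mu^k=(1-\chi)^k$ for every $k$, where $0<\chi=\mathcal O(n^{-1/2})$. Hence Algorithm 1 takes $\Omega(\sqrt n\log\varepsilon^{-1})$ iterations for every $\varepsilon$.*

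*Proof* Start from $S=I$ and $X=\mathrm{Diag}(x)$, where $x_1=(1-\beta)\tau$ and $x_2=\dots=x_n=(n-x_1)/(n-1)$. Then $\mu=1$, $r_1=\sqrt n\beta\tau$, and $r_i=\tau-x_i$ for $i\ge2$. Put $b=\beta/(1-\beta)$. For $a\in[5/b,7/b]$, let $\alpha=a/\sqrt n$ and $\chi=-\frac\alpha n\sum r_i$. We seek $a$ and $z$ with
$$x_i(\chi+z_i^2)=\alpha r_i(z_i-1)\quad(1\le i\le n),\qquad\sum_ix_iz_i=0.\tag{15}$$

For $i=1$ the equation is $z_1^2-abz_1+ab+\chi=0$. We take its larger root, which is real, bounded and greater than $1$.

For $i\ge2$ the equation is $z_i^2+\chi'z_i=\chi'-\chi$, where $\chi'=\alpha(1-\tau/x_2)$. Here $\sqrt n\chi'\to a(1-\tau)$ and $n(\chi'-\chi)\to a\beta\tau$. After multiplication by $\sqrt n$, its two roots therefore tend to the roots $\zeta_-<0<\zeta_+$ of $\zeta^2+a(1-\tau)\zeta=a\beta\tau$. The function
$$\pi(a)=\frac{-\zeta_-}{\zeta_+-\zeta_-}=\frac12+\frac12\Big(1+\frac{4\beta\tau}{a(1-\tau)^2}\Big)^{-1/2}$$
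is strictly increasing. Use the positive root for $\lfloor\pi(6/b)n\rfloor$ indices and the negative root for the others. Then
$$n^{-1/2}\sum_ix_iz_i\to(\pi(6/b)-\pi(a))(\zeta_+-\zeta_-),$$
which has opposite signs at $a=5/b$ and $a=7/b$. By continuity, (15) has a solution for all large $n$.

Let $q_i=\alpha r_i+\chi x_i-x_iz_i$. By (15), $(q_i-\chi x_i)z_i=\alpha r_i+\chi x_i$, and summing gives $z^{\mathrm T}q=0$. Hence the solution of (6) is
$$\alpha\Delta x^a=q-\chi x,\quad\alpha\Delta s^a=z,\quad\alpha^2\Delta x^c=-q,\quad\alpha^2\Delta s^c=-z.$$
At step size $\theta\alpha$, the normalized gap is $1-\theta\chi$, and the entries are
$$(1-\theta\chi)x_i+\theta(1-\theta)q_i\quad\text{and}\quad1+\theta(1-\theta)z_i.$$

For $i\ge2$ and $\theta\in[0,1]$, their product is $1+\mathcal O(n^{-1/2})$. Also $q_1>0$, because (15) gives $\alpha r_1>x_1z_1$. Thus the first product is at least $(1-\beta)\tau(1-\theta\chi)$ on $[0,1]$, and is smaller just beyond $\theta=1$. Rule L therefore moves to $((1-\chi)X,I)$. By homogeneity, this step repeats for ever. ∎

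### 7.2 Neighbourhoods with $p<1$

Fix $p\in(0,1)$ and let $n\to\infty$. All $o(1)$ terms below are uniform over the iterations. In the construction of Section 5, take
$$L=\lceil\log n\rceil,\qquad\delta=L^{-3},\qquad\vartheta=L^{-3/2},\qquad N=\lceil n^{p/2}\rceil.$$
We add two *sensors*, which take turns in blocking the line search.

Let $\psi$ be smooth, with $\psi'>0$, $\psi(0)=0$, $\psi(1)=\pi/2$ and $\psi(\theta+4)=\psi(\theta)+\pi$. Put
$$f_1=\cos\psi,\qquad f_2(\theta)=f_1(\theta-2),\qquad F_i=f_if_i'.$$
Then $F_1$ has period $4$, is negative on $(0,1)$ and is positive on $(1,4)$. Sensor $i\in\{1,2\}$ consists of two loads, each with $N$ copies:
$$z_{i\pm}=1\pm\xi_i/\sqrt N,\qquad\xi_i=\delta\sum_jf_i(-c_j/L)\eta_j.$$
We start from the diagonal point whose sensor products are $\tau$ and whose other products are $1$. It lies in $\mathcal N_p$, and $0\le1-\mu^0\le1/\omega$.

Define
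$$\nu=\frac\omega L,\qquad A=\frac{\omega^3}{LN},\qquad\alpha_1=\frac{n^{-(1-p)/7}}\omega.$$
Then $\nu\alpha_1\to0$ and $\nu A\alpha_1^3/L\to\infty$. The *phase* is $\theta=-\rho/L$. A sensor load $g$ has *height* $q_g=\nu(w_g-\tau\mu)$, and sensor $i$ has height $q_i=\min\{q_{i+},q_{i-}\}$. In $\mathcal N_p$ we have $\tau\mu-w_g\le N^{-1/p}\le n^{-1/2}$, so
$$q_g\ge-L^{-4},\qquad r_g\le1.\tag{16}$$
An iterate is called *good* if it is regular and, for both sensors, $q_i\le L$ and $|w_{i+}-w_{i-}|\le N^{-1/4}$.

**Lemma 7.2** *At a good iterate, $\xi_i=\mathcal O(L)$. For $0\le\alpha\le\alpha_1$ and each load $g$ of sensor $i$,*
$$q_g(\alpha)=q_g+k_g\nu\alpha-k_*\nu A\alpha^3(F_i(\theta)+o(1)),\tag{17}$$
*where $k_g,k_*$ lie between positive constants. Moreover,*
$$|w_{i+}(\alpha)-w_{i-}(\alpha)|\le(1+\mathcal O(A\alpha^3))|w_{i+}-w_{i-}|+\mathcal O(A\alpha^3L/\sqrt N).\tag{18}$$

*Proof* By Lemma 5.2, $\eta_j=\mathrm{sign}(\rho-c_j)+\mathcal O(\phi_j)$, and $\delta\sum\phi_j=\mathcal O(L)$. The numbers $\delta f_i(-c_j/L)$ are negated when $j$ increases by $4L^4$, so their partial sums are $\mathcal O(L)$. Hence $\xi_i=\mathcal O(L)$.

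Insert the estimates of Lemma 5.2 into $\Delta\xi_i$. Replacing the Riemann sums by integrals over $\mathbb R$ changes them by $\mathcal O(\delta+1/\omega)$. Since $\int Y'=2$ and $\vartheta=o(1/L)$, we obtain
$$\begin{aligned}\Delta\xi_i^a&=-\gamma\omega\int f_i(\theta+D/L)Y'(D)\,dD+o(\omega)=-2\gamma\omega(f_i(\theta)+o(1)),\\ \Delta\xi_i^c&=\frac{\gamma^2\omega^2}2\int f_i(\theta+D/L)Y''(D)\,dD+o\Big(\frac{\omega^2}L\Big)=-\frac{\gamma^2\omega^2}L(f_i'(\theta)+o(1)).\end{aligned}$$
The second line uses integration by parts. Using $N\le\omega$ and $|r_g|\le1$ in (7), we find
$$\alpha^3d_g+\alpha^4e_g=-\frac{w_g}{z_g^2}\cdot\frac{2\alpha^3\Delta\xi_i^a\Delta\xi_i^c+\alpha^4(\Delta\xi_i^c)^2}N+\mathcal O(A\alpha^3L/\sqrt N).\tag{19}$$

The second fraction equals $4\gamma^3A\alpha^3(F_i(\theta)+o(1))$, and $w_g/z_g^2=\tau\mu+o(1)$. This gives (17), with $k_*=4\tau\mu\gamma^3$ and $k_g=r_g+\tau(\mu-\mu(1))$. The bounds on $k_g$ follow from (4) and $-o(1)\le r_g\le1$.

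Finally, $w_g+\alpha r_g$ is a 1-Lipschitz function of $w_g$, since $\alpha\sqrt n\le1$. The two values of $w_g/z_g^2$ for one sensor differ by $\mathcal O(|w_{i+}-w_{i-}|+L/\sqrt N)$. Thus (19) gives (18). ∎

For an integer $l$, *stage $l$* consists of the steps that start with $\theta-2l\in[-1/2,3/2)$. On this interval one sensor, the *leader*, has $F_i(\theta)\ge c_0$ for a constant $c_0>0$. The other, the *follower*, has $F_i(\theta)=F_1(\theta-2l)$. They exchange roles in the next stage.

**Lemma 7.3** *Let iterates $0,\dots,k-1$ be good. Then their steps are smaller than $\alpha_1$ and satisfy $\sum A\alpha^3=\mathcal O(1)$. The heights $q_1,q_2$ are $\mathcal O(1)$ up to and including iterate $k$. Each stage other than the first and last contains $\Omega(\sqrt A/\nu)$ steps.*

*Proof* At $\alpha=\alpha_1$, (17) would make the leader violate (16). So every step is shorter than $\alpha_1$ and ends with equality in the inequality defining $\mathcal N_p$. By Lemma 5.3(i), a step advances the phase by an amount $\asymp\nu\alpha$, which is $o(1)$. In particular, $\sum\nu\alpha=\mathcal O(1)$ within a stage.

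Consider consecutive steps within one stage, at the start of which the leader has height $q$. Summing (17) and using (16) gives
$$\sum\nu A\alpha^3=\mathcal O(q^++1).\tag{20}$$
The leader's height stays below $q+\mathcal O(1)$, and the follower's height rises by $\mathcal O(q^++1)$. This covers the first stage, since the initial heights are at most $1$.

Now consider a later stage, translated so that $l=0$. Let $q$ and $q'$ be the initial heights of its leader and follower, and fix a small constant $\theta_0>0$. Each step starting with $\theta\in[\theta_0,1-\theta_0]$ raises the follower by $\Omega(\nu\alpha)$. By (16), the follower therefore has positive height at every iterate with $\theta\in[2\theta_0,1-\theta_0]$. All products outside the sensors are $\mu+o(1)$. At these iterates, the leader alone accounts for equality in the definition of $\mathcal N_p$. This has two consequences.

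First, the step from such an iterate has $A\alpha^2=\mathcal O(1)$. Otherwise (17) would lower both loads of the leader while the radius $\beta\tau\mu$ shrinks, and the new point would lie outside $\mathcal N_p$. Crossing $[2\theta_0,1-\theta_0]$ therefore takes $\Omega(\sqrt A/\nu)$ steps.

Second, the leader has negative height at the first such iterate. Applying (20) from there, the leader ends the stage at height $\mathcal O(1)$, and the follower gains only $\mathcal O(1)$ more. Before that iterate, the follower has $F_i\ge-\mathcal O(\theta_0)$. By (20), it gains at most $\mathcal O(1)+(\mathcal O(\theta_0)+o(1))q^+$ there. For small $\theta_0$, the initial heights of the next stage thus satisfy
$$q_{\rm new}\le\tfrac12q^++q'+\mathcal O(1),\qquad q'_{\rm new}=\mathcal O(1).$$
They remain bounded, and by (20) so do the heights within each stage. There are $\mathcal O(\nu)$ stages, so (20) also gives $\sum A\alpha^3=\mathcal O(1)$. ∎

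**Theorem 7.4** *Let $0<p<1$. For all large $n$ there are a diagonal problem of order $n$ and a starting point in $\mathcal N_p$ for which Algorithm 1 with Rule L needs $\Omega(n^{(3-p)/4}/\log^5n)$ iterations to halve the gap.*

*Proof* We show that every iterate is good until the gap is halved. Note that
$$\rho_j-\rho=\delta\sqrt N\sum_{i=1}^2f_i(-c_j/L)\Big(\frac{w_{i+}}{z_{i+}}-\frac{w_{i-}}{z_{i-}}\Big).\tag{21}$$
If $\xi_i=\mathcal O(L)$ and $w_{i+}-w_{i-}=\mathcal O(L/\sqrt N)$, this is $\mathcal O(L^{-2})$, which is smaller than $\vartheta$.

For the starting point, let $\eta^*$ be the centre with all products $1$ of the problem without sensors. It is regular, so $\xi_i(\eta^*)=\mathcal O(L)$ as in Lemma 7.2. The sensors add to the barrier the term
$$\Psi=-\tau N\sum_i\log(1-\xi_i^2/N)\ge\tau(\xi_1^2+\xi_2^2).$$
At the new minimizer, $\Psi\le\Psi(\eta^*)=\mathcal O(L^2)$. Hence $\xi_i=\mathcal O(L)$ there, and the starting point is good by (21).

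Suppose that all iterates before iterate $k$ are good. At iterate $k$, Lemma 7.3 bounds the heights, and Lemma 5.3(iii) gives R.1. By (18) and $\sum A\alpha^3=\mathcal O(1)$, we have $w_{i+}-w_{i-}=\mathcal O(L/\sqrt N)$. Also $\xi_i=\mathcal O(L)$, because Lemma 7.2 applies at iterate $k-1$ and the last step changes $\xi_i$ by $o(1)$. Now (16) and (21) give R.2. None of these constants depends on $k$, so iterate $k$ is good for large $n$.

Halving the gap requires $\sum\alpha\ge1/2$, and hence $\Omega(\nu)$ stages. By Lemma 7.3, the number of steps is $\Omega(\sqrt A)=\Omega(n^{(3-p)/4}/L^5)$. ∎

**Corollary 7.5** *Algorithm 1 with Rule L and the NT scaling has the bound $\mathcal O(\sqrt n\log\varepsilon^{-1})$, for all problems and all starting points in $\mathcal N_p$, if and only if $1\le p\le2$. In this range the bound is sharp.*

*Proof* By Theorems 4.3, 7.1 and 7.4, only $p>2$ remains. Take a diagonal point with $\mu=1$ at which $\lfloor n/2\rfloor$ products equal $\tau(1-\beta n^{-1/p})$ and the others exceed $\tau$. It lies in $\mathcal N_p$, and $\mathrm{Tr}R^+/\sqrt n\to\infty$. By (3), the gap increases along the arc for large $n$, so Rule L permits no positive step. ∎

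## 8. Conclusion

In this paper, we determined the best exponents of $n$ for the algorithm of Yang, Liu and Zhang under its explicit step size rule: $1/2$ for NT and $3/4$ for HKM. For line search with the weight $\sqrt n$, we showed that the Schatten 1-norm and the Frobenius norm are the two ends of the range in which the square-root bound holds.

Theorems 6.3 and 7.4 concern one halving of the gap. We have not shown that the term $n^{5/8}\log\varepsilon^{-1}$ in Theorem 4.4 is necessary, or that the exponent $(3-p)/4$ is exact. The HKM lower bound $n^{3/4}$ is not asserted for line search.
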